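# Extremum Seeking Algorithms of Arbitrary Order based on Non-Commutative Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Discrete-time extremum seeking algorithms built from non-commutative maps reproduce a gradient step of size $h$ up to a remainder $O(h^{3/2})$. We study how far a better periodic exploration sequence can reduce this remainder. For sinusoidal generating functions, and for a family of logarithmic spirals, the memoryless single-point algorithm attains $O(h^{(q+1)/2})$ per period on objectives of class $C^q$, for every $q\ge2$ and in every dimension. For these algorithms the exponent is optimal uniformly over bounded sets in $C^q$. For generic generating functions, in contrast, the best remainder is $O(h^2)$. One stored measurement removes this barrier for all smooth generating functions. The sequences of general order come from an existence proof, and a scalar one with remainder $O(h^{5/2})$ is given explicitly.

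**Keywords:** Extremum Seeking, Derivative-Free Optimization, Order Conditions, Discrete-Time Systems

## 1. INTRODUCTION

An extremum seeking (ES) algorithm minimizes an unknown function using only the values measured along its own trajectory. In continuous time, such algorithms are analyzed by averaging (Krstić and Wang (2000)) or by Lie bracket approximations (Dürr et al. (2013); Grushkovskaya et al. (2018)). A discrete-time counterpart, in which a composition of non-commuting maps imitates a gradient step, was introduced by Feiling et al. (2018). Feiling et al. (2019) adapted it to ES. Their main theorem gives a class of generating functions for which four single-point steps produce a scalar gradient step of size $h$ with remainder $O(h^{3/2})$. Feiling et al. (2022) constructed general exploration sequences in several variables, with the same remainder.

The smallest remainder that we know of in this framework is $O(h^2)$. It follows, for objectives of class $C^4$, from Theorem 3.2 of Abdelfattah et al. (2026), who use sign-paired cycles of Heun steps with two evaluations each. Their main aim, like that of Grushkovskaya and Eisa (2026), is to generate higher derivatives of the objective.

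If exact flows are available, commutators can be approximated to any order (Childs and Wiebe (2013)). A single-point step, however, is an explicit Euler step, and reversing its sign does not undo it. This is a real obstacle: compositions of real Euler steps cannot integrate a general differential equation even to second order (George et al. (2021)). Related order barriers for splitting methods have been linked to controllability by Beauchard et al. (2024).

This paper shows that the obstacle depends on the generating functions.

- For a subclass of the functions of Feiling et al. (2019), which includes sine and cosine, the single-point algorithm attains the remainder $O(h^{(q+1)/2})$ on $C^q$ objectives, for every $q\geq 2$ and in every dimension (Theorem 1). Only the exploration sequence is changed. The exponent is optimal uniformly over bounded sets in $C^q$ (Proposition 1).
- For generic members of the class, no sequence does better than $O(h^2)$ (Theorem 2).
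- With one stored measurement, all orders are attained for all smooth generating functions (Theorem 3).

For radially unbounded objectives whose only critical point is a nondegenerate minimizer, the steady state error at the ends of the periods then drops to $O(h^{(q-1)/2})$ (Theorem 4).

*Notation.* We write $\mathbb N=\{0,1,\dots\}$ and $\varepsilon=\sqrt h$. The unit vectors of $\mathbb R^n$ are $e_j$, and $\partial_b$ is the derivative along $b\in\mathbb R^n$. For scalar functions of one variable $[f,g]=fg'-gf'$, and for vector fields $[P,Q]=DQ\,P-DP\,Q$. Remainders $O(h^p)$ refer to $h\to0$ and are uniform on compact sets of initial points.

## 2. PROBLEM STATEMENT

Consider the problem

$$\min_{x\in\mathbb R^n}J(x), \tag{1}$$

where $J$ is accessible only through measurements and takes values in an open interval $Z$, for instance $Z=\mathbb R$. Let $f,g\in C^\infty(Z,\mathbb R)$ be generating functions. The *single-point algorithm* is

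$$x_{k+1}=x_k+\sqrt h\,s_k(J(x_k)),\qquad s_k(z)=f(z)u_k+g(z)v_k. \tag{2}$$

We also study the *two-point algorithm*

$$x_{k+1}=x_k+\sqrt h\,\big[s_k(J(x_k))+\tilde s_k(J(x_{k-1}))\big],\qquad \tilde s_k(z)=f(z)\tilde u_k+g(z)\tilde v_k, \tag{3}$$

with $\tilde s_0=0$. Throughout, the exploration sequences $u_k,v_k,\tilde u_k,\tilde v_k\in\mathbb R^n$ are $m$-periodic and independent of $h$ and $J$.

Feiling et al. (2019) impose two requirements, which we write with a gain $\alpha:Z\to(0,\infty)$.

**(C1)** The objective is evaluated only at points that the trajectory has visited.

**(C2)** $x_{k+m}=x_k-h\alpha(J(x_k))\nabla J(x_k)+O(h^{3/2})$.

Both (2) and (3) satisfy (C1), with one new measurement per iteration. Given smooth $r,\alpha:Z\to(0,\infty)$, put

$$f=\sqrt r\cos\phi,\qquad g=\sqrt r\sin\phi,\qquad \phi=\tfrac12\ln r-\int\frac{\alpha}{r}\,dz. \tag{4}$$

Then

$$ff'+gg'=\tfrac12r',\qquad [f,g]=\tfrac12r'-\alpha. \tag{5}$$

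Theorem 1 of Feiling et al. (2019) states that, for $n=1$ and $J\in C^2$, algorithm (2) with (4) and

$$(s_0,s_1,s_2,s_3)=(f,g,-f,-g) \tag{6}$$

satisfies (C2). Applying (6) to each coordinate in turn gives (C2) in $\mathbb R^n$ with $m=4n$ (Feiling et al., 2018, Lemma 1).

For an integer $q\ge2$, we ask for the following.

**(C3)** For every $J\in C^q(\mathbb R^n,Z)$ and $k\in m\mathbb N$,

$$x_{k+m}=x_k-h\alpha(J(x_k))\nabla J(x_k)+O(h^{(q+1)/2}). \tag{7}$$

We write **(C3′)** for the variant $x_{k+m}=\psi_h(x_k)+O(h^{(q+1)/2})$, where $\psi_h$ is the time-$h$ flow of $\dot x=-\alpha(J(x))\nabla J(x)$. The theorem just recalled provides the case $q=2$.

## 3. MAIN RESULTS

### 3.1 Single-Point Approach

We first describe the terms that can occur when a composition of steps is expanded in $\varepsilon$. Let $\mathcal C$ be the class of all smooth triples $(f,g,J)$, with $J$ defined on an open subset of $\mathbb R^n$. For $\lambda\in\mathbb R$, let $\mathcal C_\lambda$ be the subclass in which

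$$ff'+gg'=\lambda[f,g]. \tag{8}$$

Fix one of these classes, and write $F=f\circ J$ and $G=g\circ J$.

A *monomial of degree $d$* is an expression $M_1\cdots M_d\,b$ with $b\in\mathbb R^n$. Each factor $M_i$ is a derivative of order $k_i\ge0$, along constant directions, of a constant linear combination of $F$ and $G$, and $\sum_i k_i=d-1$. Let $N_d$ be the span of these monomials, where two expressions are identified if they give the same vector field for every triple in the class.

The space $N_d$ is finite-dimensional, and $DP\,Q\in N_{i+j}$ for $P\in N_i$ and $Q\in N_j$. For $n=1$ these are the multi-index expansions of Bruned et al. (2024), taken modulo the relations of the class.

Working modulo $\varepsilon^{q+1}$, define

$$\mathfrak g=\bigoplus_{d=1}^q\varepsilon^dN_d,\qquad \mathcal G=\Big\{\mathrm{id}+\sum_{d=1}^q\varepsilon^d\Phi_d:\ \Phi_d\in N_d\Big\}.$$

Then $\mathfrak g$ is a nilpotent Lie algebra. For $Y=\sum_d\varepsilon^dY_d\in\mathfrak g$, the expansion of the time-one flow is $\exp Y=\sum_kL_Y^k\,\mathrm{id}/k!$, where $L_YP=DP\,Y$. Its $d$-th coefficient is $Y_d$ plus an element of $N_d$ determined by $Y_1,\dots,Y_{d-1}$. Hence $\exp:\mathfrak g\to\mathcal G$ is bijective. Composition corresponds to the Baker–Campbell–Hausdorff (BCH) product (Hairer et al., 2006, Sections III.4–III.5), so $\mathcal G$ is a nilpotent group.

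One step of (2) is the *Euler map*

$$E_W=\mathrm{id}+\varepsilon X_W\in\mathcal G,\qquad X_W=Fu+Gv,\qquad W=[u\ \ v]\in\mathbb R^{n\times2}.$$

**Lemma 1.** *Let $n,q\ge1$.*

*(a) For the class $\mathcal C_\lambda$, every element of $\mathcal G$ is a finite composition of Euler maps.*

*(b) For the class $\mathcal C$, every element of $\mathcal G$ is a finite composition of Euler maps and their inverses.*

This lemma is the core of the paper and is proved in Appendix A. The next one turns identities in $\mathcal G$ into estimates.

**Lemma 2.** *For $J\in C^q(\mathbb R^n,Z)$, algorithms (2) and (3) satisfy*

$$x_m=x_0+\sum_{d=1}^q\varepsilon^d\Phi_d(x_0)+O(\varepsilon^{q+1}),$$

*where $\Phi_d(x_0)$ depends on $J$ only through its derivatives of order at most $d-1$ at $x_0$. The remainder is uniform over objectives that are bounded in $C^q$ near $x_0$ and take values there in a fixed compact subset of $Z$.*

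**Proof.** We have $x_m-x_0=\varepsilon\Psi(\varepsilon,x_0)$, where $\Psi$ is a finite sum of terms $s_k(J(x_k))$ and $\tilde s_k(J(x_{k-1}))$. For small $|\varepsilon|$, the chain rule shows that $\Psi$ is $C^q$, with bounds that are uniform in the stated sense. Apply Taylor's theorem of degree $q-1$ in $\varepsilon$. ∎

In particular, formulas for the $\Phi_d$ that hold for smooth $J$ also hold for $J\in C^q$, since $J$ can be replaced by its Taylor polynomial at $x_0$.

**Theorem 1.** *Let $n\ge1$, $q\ge2$ and $\kappa\in\mathbb R\setminus\{2\}$.*

*(a) There is a periodic exploration sequence, depending only on $n,q,\kappa$, such that algorithm (2) with (4) satisfies (C3) for all smooth $r,\alpha:Z\to(0,\infty)$ with*

$$r'=\kappa\alpha. \tag{9}$$

*(b) The same holds for (C3′), with a period $m\le c(q,\kappa)\,n$.*

**Proof.** By (5) and (9), relation (8) holds with $\lambda=\kappa/(\kappa-2)$. Again by (5),

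$$-\alpha(J)\nabla J=F\nabla G-G\nabla F-F\nabla F-G\nabla G=:Y\in N_2. \tag{10}$$

Lemma 1(a) gives $\mathrm{id}+\varepsilon^2Y=E_{W_{m-1}}\circ\dots\circ E_{W_0}$ in $\mathcal G$. Set $[u_k\ v_k]=W_k$ and extend periodically. Lemma 2 yields (a).

For (b), apply Lemma 1(a) in dimension one to $\exp(\varepsilon^2Y)$ and $\exp(-\varepsilon^2Y)$. This gives two scalar sequences whose lengths depend only on $q$ and $\kappa$. Let $Y^{(j)}=-\alpha(J)\,\partial_{e_j}J\,e_j$. For any real $t$, multiplying the appropriate sequence by $\sqrt{|t|}\,e_j$ realizes $\exp(thY^{(j)})$ modulo $\varepsilon^{q+1}$, because the other coordinates stay fixed.

For each $\ell\geq1$, the map $\exp(h\sum_jY^{(j)})$ agrees modulo $h^{2\ell+1}$ with a product of $2\cdot3^{\ell-1}n$ such factors, with coefficients $t$ independent of the vector fields. This is Strang splitting followed by the triple jump (Yoshida (1990); Hairer et al., 2006, Sections II.4–II.5). Take $4\ell+2>q$ and apply Lemma 2. Finally, $\psi_h$ is $C^q$ in $h$, so it differs from its Taylor polynomial of degree $\lfloor q/2\rfloor$ by $O(h^{(q+1)/2})$. ∎

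**Remark 1.** Every smooth gain $\alpha$ is covered, by taking $r=1$ and $\kappa=0$. For $\alpha=1$, the cases $\kappa=0$ and $\kappa=1$ include

$$(f,g)=(\cos z,\,-\sin z),\qquad (f,g)=\sqrt z\,\big(\cos\ln\sqrt z,\,-\sin\ln\sqrt z\big),$$

the latter on $Z=(0,\infty)$. These are the first two examples of Feiling et al. (2019). Linear growth in (b) is unavoidable, since $x_m-x_0$ lies in a fixed subspace of dimension at most $2m$.

**Remark 2.** The high order is claimed for $k\in m\mathbb N$. For other $k$, the period map is conjugate to (7) by a map that is $O(\sqrt h)$-close to the identity in $C^1$. Hence (C2) still holds for every $k$.

The exponent in (7) is the right one for each smoothness class.

**Proposition 1.** *Let $q\ge2$, let $f,g$ be given by (4), and fix any exploration sequences in (2) or (3). Let $J^0$ be smooth near $x_0$. There are $c>0$ and objectives $J_h$, bounded in $C^q$ and converging uniformly to $J^0$ near $x_0$, such that the algorithm applied to $J_h$ satisfies*

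$$|x_m-x_0+h\alpha(J_h(x_0))\nabla J_h(x_0)|\ge c\,h^{(q+1)/2}$$

*for all small $h$.*

**Proof.** The functions $J^\delta(x)=J^0(x)+\delta^q\sin(e_1^\top(x-x_0)/\delta)$ are bounded in $C^q$ near $x_0$ for small $\delta>0$. The distance $\Delta_k$ between the trajectories for $J^0$ and $J^\delta$ satisfies

$$\Delta_{k+1}\le\Delta_k+C\varepsilon(\Delta_k+\Delta_{k-1}+\delta^q),\qquad \Delta_{-1}=\Delta_0=0.$$

Thus $\Delta_m\le L\varepsilon\delta^q$ with a constant $L>0$.

The two gradient steps differ in norm by $\alpha_0\varepsilon^2\delta^{q-1}$, where $\alpha_0=\alpha(J^0(x_0))$. For $\delta=\alpha_0\varepsilon/(2L)$, the two remainders therefore differ by at least $\frac12\alpha_0\varepsilon^2\delta^{q-1}$, a positive multiple of $\varepsilon^{q+1}$. Let $J_h$ be the objective with the larger remainder. ∎

Condition (9) cannot simply be omitted from Theorem 1.

**Theorem 2.** *Let $Z=\mathbb R$, fix a smooth $\alpha>0$, and consider (2) with (4).*

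*(a) For every smooth $r>0$, condition (C3) with $q=3$, that is, with remainder $O(h^2)$, holds for a sequence of period $8n$.*

*(b) There is a set $\mathcal R\subset C^\infty(\mathbb R,(0,\infty))$, open and dense for locally uniform convergence of all derivatives, with the following property. For every $r\in\mathcal R$, every $n$ and every periodic exploration sequence, there are a strongly convex polynomial $J$, a point $x_0$ and $c>0$ such that*

$$|x_m-x_0+h\alpha(J(x_0))\nabla J(x_0)|\ge c\,h^2$$

*for all small $h$. The set $\mathcal R$ contains $r=e^A$, where $A'=\alpha$.*

The proof is in Appendix B. Part (a) uses the known device of sign pairing, as in Childs and Wiebe (2013) and Abdelfattah et al. (2026). It is included to show that (b) is sharp.

### 3.2 Two-Point Approach

Theorem 3 of Feiling et al. (2019) uses two earlier measurements to obtain the Lie bracket step with remainder $O(h^{3/2})$. Algorithm (3) stores one measurement, and this suffices for every order and every smooth pair $f,g$.

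**Theorem 3.** *Let $n\ge1$ and $q\ge2$, and let $\beta$ denote either $[f,g]$ or $[f,g]-ff'-gg'$. There are periodic exploration sequences, depending only on $n$, $q$ and this choice, such that (3) satisfies*

$$x_{k+m}=x_k+h\beta(J(x_k))\nabla J(x_k)+O(h^{(q+1)/2}),\qquad k\in m\mathbb N,$$

*for all $f,g\in C^\infty(Z,\mathbb R)$ and $J\in C^q(\mathbb R^n,Z)$. The time-$h$ flow of $\beta(J)\nabla J$ can be approximated with the same remainder and a period $m\le c(q)\,n$. In particular, (C3) and (C3′) are attainable for every pair (4).*

**Proof.** An Euler map is a step of (3) with $\tilde s_k=0$. To realize its inverse, use the $q$ steps

$$y_1=y_0-\varepsilon X_W(y_0),\qquad y_{\ell+1}=y_\ell-\varepsilon X_W(y_\ell)+\varepsilon X_W(y_{\ell-1}),\quad 1\le\ell<q.$$

They have the form (3), and the first uses no stored value. Summation gives $y_{\ell+1}=y_0-\varepsilon X_W(y_\ell)$. This fixed-point iteration has contraction factor $O(\varepsilon)$ and initial error $O(\varepsilon)$. Hence $y_q=E_W^{-1}(y_0)+O(\varepsilon^{q+1})$.

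By Lemma 1(b), algorithm (3) therefore realizes every element of $\mathcal G$ for the class $\mathcal C$. Since $\beta(J)\nabla J\in N_2$, both claims follow as in the proof of Theorem 1. ∎

### 3.3 Convergence and Step Size Rule

The higher order carries over to the accuracy of the iterates at the ends of the periods.

**Theorem 4.** *Let $J\in C^q(\mathbb R^n,Z)$, $q\geq 2$, be radially unbounded, with a single critical point $x^*$, at which the Hessian is positive definite. Consider an algorithm (2) or (3) that satisfies (C3) or (C3′). For every $\delta>0$ there are $h^*,c,C>0$ such that the following holds for $0<h<h^*$ and $|x_0-x^*|\le\delta$.*

*(a) For all $j\in\mathbb N$ and $0\le\ell<m$,*

$$|x_{jm}-x^*|\le Ce^{-chj}|x_0-x^*|+Ch^{(q-1)/2},\qquad |x_{jm+\ell}-x_{jm}|\le C\sqrt h.$$

*(b) If period $j$ uses the step size $h_j=h(j+1)^{-\theta}$ with $0<\theta<1$, then $x_k\to x^*$, and $|x_{jm}-x^*|=O(j^{-\theta(q-1)/2})$ as $j\to\infty$.*

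**Proof.** The point $x^*$ is the unique global minimizer. Put $V=\sqrt{J-J(x^*)}$ and $\nu=(q-1)/2$. On every compact set, both $V(x)$ and $|\nabla J(x)|$ lie between positive multiples of $|x-x^*|$. Hence $\nabla V$ is locally bounded off $x^*$, including near $x^*$, and $V$ is Lipschitz on every ball.

Choose a compact sublevel set $\Omega=\{V\le L\}$ containing the initial ball. Let $T_h$ be the exact gradient step or the exact flow. In both cases $T_h(x)=x-h\alpha(J)\nabla J+O(h^2|\nabla J(x)|)$ on $\Omega$. For small $h$ this gives $J(T_h(x))\le J(x)-\frac h2\alpha(J)|\nabla J|^2$, and so $V(T_h(x))\le(1-ch)V(x)$.

Write $V_j=V(x_{jm})$, and put $h_j=h$ in case (a). As long as $x_{jm}\in\Omega$,

$$V_{j+1}\le(1-ch_j)V_j+C_1h_j^{1+\nu}. \tag{11}$$

If $ch^*<1$ and $C_1(h^*)^\nu\le cL$, then (11) keeps all $x_{jm}$ in $\Omega$. Within period $j$, the state moves by $O(\sqrt{h_j})$. Iterating (11) proves (a).

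For (b), there is $j_0$ with $h_{j+1}^\nu\ge(1-ch_j/2)h_j^\nu$ for $j\ge j_0$, because $\theta<1$. Choose $K\ge2C_1/c$ with $V_{j_0}\le Kh_{j_0}^\nu$. Induction in (11) gives $V_j\le Kh_j^\nu$ for all $j\ge j_0$. ∎

**Remark 3.** By (a), accuracy $\eta$ at the end of a period is reached with $O(\eta^{-2/(q-1)}\log(1/\eta))$ measurements, without any filter. By (b), for smooth $J$ the sampled iterates can be given any prescribed polynomial rate. The oscillation inside a period is not reduced.

## 4. EXAMPLE

We construct an explicit single-point sequence that passes the order $h^2$. Let $n=1$, $f=\cos$, $g=-\sin$ and $J\in C^4$.

First we expand the four-step map (6). Evaluate $f,g$ at $J(x_0)$, and put $(a_k)=(f,g,-f,-g)$ and $(a_k')=(g,-f,-g,f)$. Then

$$x_k=x_0+\varepsilon y_k+\varepsilon^2P_kJ'+\varepsilon^3(R_kJ'^2+S_kJ'')+O(\varepsilon^4).$$

The sequences $y_k,P_k,R_k,S_k$ start at zero. Since $s_k''=-s_k$, their increments are, respectively,

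$$a_k,\qquad a_k'y_k,\qquad a_k'P_k-\tfrac12a_ky_k^2,\qquad \tfrac12a_k'y_k^2.$$

The coefficient of $\varepsilon^4$ in $x_4$ is

$$\sum_{k=0}^3\Big[\tfrac16a_k'y_k^3J'''+\big(a_k'S_k+a_k'y_kP_k-\tfrac12a_ky_k^3\big)J'J''+\big(a_k'R_k-a_ky_kP_k-\tfrac16a_k'y_k^3\big)J'^3\Big].$$

Evaluating these expressions gives $\Phi_1=0$, $\Phi_2=-J'$ and

$$\begin{aligned}
\Phi_3={}&\tfrac12(g-f)J'^2-\tfrac12(f+g)J'',\\
\Phi_4={}&-\tfrac16(f^4+f^3g+3f^2g^2+2fg^3+g^4)J'''+\tfrac12(2f^3g+f^2g^2-2fg^3+g^4)J'J''\\
&+\tfrac16(-2f^4+4f^3g+3f^2g^2-4fg^3-5g^4)J'^3.
\end{aligned}$$

In particular, the remainder of (6) is in general exactly of order $h^{3/2}$, even for smooth $J$.

For $t\ne0$ and $\vartheta\in\mathbb R$, define the block $B(t,\vartheta)$ by the four steps

$$x\mapsto x+\sqrt{|t|h}\,\cos\big(\operatorname{sgn}(t)J(x)+\vartheta+\ell\pi/2\big),\qquad \ell=0,1,2,3.$$

Each step has the form (2). The block is the map (6) for the objective $\operatorname{sgn}(t)J+\vartheta$ and the step size $|t|h$.

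Averaging over $\vartheta\in\{0,2\pi/3,4\pi/3\}$ removes the harmonics $1$, $2$ and $4$. It therefore removes $\Phi_3$, $f^3g$ and $fg^3$, and it replaces $f^4,g^4,f^2g^2$ by $\frac38,\frac38,\frac18$. The averaged coefficient of $h^2$ in the block is

$$-\tfrac3{16}\,t|t|\,(J'''+2J'^3)+\tfrac14\,t^2J'J''.$$

Now compose, in any order, the fifteen blocks obtained by combining these three angles with the five values

$$t=\tfrac13,\quad \tfrac13,\quad \tfrac13,\quad -\tfrac13\big(1+\tfrac1{\sqrt2}\big),\quad -\tfrac13\big(1-\tfrac1{\sqrt2}\big).$$

Over all blocks, $\sum t_i=1$, $\sum t_i|t_i|=0$ and $\sum t_i^2=2$. The individual blocks thus contribute $\frac12h^2J'J''$. Their interactions contribute $h^2\sum_{i<j}t_it_jJ'J''=-\frac12h^2J'J''$. By Lemma 2,

$$x_{k+60}=x_k-hJ'(x_k)+O(h^{5/2}),\qquad k\in60\,\mathbb N.$$

Under the assumptions of Theorem 4, the sampled steady state error is $O(h^{3/2})$.

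## 5. CONCLUSION

The attainable order of single-point ES depends on the generating functions. Under condition (9), it is limited only by the smoothness of the objective. For generic generating functions it stops at $h^2$, and one stored measurement lifts this restriction.

Two questions remain open. The proof of Lemma 1 gives no explicit bound on the growth of the period with $q$. Moreover, we have not classified the nongeneric pairs outside (9) for which all orders are attainable.

## Appendix A. PROOF OF LEMMA 1

Let $B_d\subset N_d$ be the span of all $[P,Q]$ with $P\in N_i$, $Q\in N_{d-i}$ and $0<i<d$. Put $\bar N_d=N_d/B_d$, where $B_1=0$.

Steps 1–3 identify the image of an Euler map in these quotients. Steps 4–5 are a graded version of a known principle: generation of a nilpotent group as a semigroup can be tested in its abelianization (Lawson (1987); Shafrir (2024)). We give the argument in full.

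**Step 1. A monomial with a factor of order at least two lies in $B_d$.**

Consider a scalar product $M=M_1\cdots M_d$ with orders $k_i$ and $\sum_ik_i=d-2$. For $b,c\in\mathbb R^n$, let $\xi_i(b,c)\in\bar N_d$ be the class of $M_1\cdots(\partial_bM_i)\cdots M_d\,c$.

Let $I$ be an index set with $\sum_{i\in I}(k_i-1)=-1$. Its complement has the same property. Hence $P=(\prod_{i\in I}M_i)\,b$ and $Q=(\prod_{i\notin I}M_i)\,c$ are monomials, and $[P,Q]\in B_d$ gives

$$\sum_{i\notin I}\xi_i(b,c)=\sum_{i\in I}\xi_i(c,b). \tag{A.1}$$

For $c=b$, this says that $\sum_{i\in I}\xi_i(b,b)=\sigma$, where $\sigma=\frac12\sum_{i=1}^d\xi_i(b,b)$ does not depend on $I$.

The number of undifferentiated factors of $M$ is $2+\sum_{k_i\ge1}(k_i-1)$. If $j$ is one of them, then $I=\{j\}$ gives $\xi_j(b,b)=\sigma$. If $k_i\ge1$, we may take for $I$ the index $i$ together with $k_i$ undifferentiated factors. Therefore

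$$\xi_i(b,b)=(1-k_i)\,\xi_j(b,b). \tag{A.2}$$

We now use induction on $k\ge2$ to show that every monomial with a factor of order $k$ has class zero. Let $i$ be such a factor, and remove one derivative from it to obtain $M$ with $k_i=k-1$. The right side of (A.2) vanishes. For $k=2$ its coefficient is zero, and for $k>2$ the induction hypothesis applies.

Regard the class of the monomial as a trilinear function $\Theta(b',b,c)$ of two differentiation directions in factor $i$ and of the output vector $c$. We have shown that $\Theta(b',b,b)=0$. So $\Theta$ is antisymmetric in its last two arguments and symmetric in its first two. Any such trilinear map is zero.

**Step 2. The classes $\tau_d(W)$ of $(DX_W)^{d-1}X_W$ span $\bar N_d$.**

The case $d=1$ is immediate. For $d\ge2$, Step 1 shows that $\bar N_d$ is spanned by the classes

$$C(a_1,\dots,a_d;b_1,\dots,b_d)\quad\text{of}\quad a_1\,(\partial_{b_2}a_2)\cdots(\partial_{b_d}a_d)\,b_1,$$

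where the $a_i$ are linear combinations of $F$ and $G$.

Apply (A.1) to $M=a_1a_2\prod_{i\ge3}\partial_{b_i}a_i$ with $I=\{1\}$. The terms with $i\ge3$ vanish by Step 1, leaving $\xi_2(b_2,b_1)=\xi_1(b_1,b_2)$. Thus $C$ is invariant under exchanging $(a_1,b_1)$ and $(a_2,b_2)$, and hence under all permutations of the pairs $(a_i,b_i)$.

For $d=2$, polarizing $X\mapsto DX\,X$ at the fields $a_1b_2$ and $a_2b_1$ gives the class $2C(a_1,a_2;b_1,b_2)$, as required.

For $d\ge3$, the gradients of $a_2$ and $a_3$ are both multiples of $\nabla J$. Hence $C$ is also invariant under exchanging $b_2$ and $b_3$ alone. Combining the two invariances shows that $C$ is symmetric in the $a_i$ and in the $b_i$ separately. By polarization, its values lie in the span of the classes $C(a,\dots,a;b,\dots,b)$. These equal $\tau_d(W)$ for $X_W=ab$.

**Step 3. For the class $\mathcal C_\lambda$, we have $\mathbb E\,\tau_d(W)=0$ if $W$ has independent standard normal entries.**

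For odd $d$ this follows from the symmetry $W\mapsto-W$. For even $d$ we use (8) in the form

$$F\partial_bF+G\partial_bG=\lambda(F\partial_bG-G\partial_bF). \tag{A.3}$$

For $d=2$ it gives

$$\mathbb E\,DX_W\,X_W=F\nabla F+G\nabla G=\lambda\sum_j[Fe_j,Ge_j]\in B_2.$$

For $d\ge4$, index the columns of $W$ by $a\in\{F,G\}$. By the separate symmetry of $C$,

$$\tau_d(W)=\sum_{a_1,\dots,a_d}\ \sum_{j_1,\dots,j_d}W_{j_1a_1}\cdots W_{j_da_d}\,C(a_1,\dots,a_d;e_{j_1},\dots,e_{j_d}).$$

By Isserlis' formula, the expectation is a sum over pairings of the $d$ positions, in which paired positions carry equal indices. Each pairing therefore contains a contraction of two of the function arguments. By symmetry and (A.3), this contraction is

$$C(F,F,\dots)+C(G,G,\dots)=\lambda\big(C(F,G,\dots)-C(G,F,\dots)\big)=0.$$

**Step 4. The abelianization is covered.**

Let $S\subset\mathcal G$ be the semigroup generated by the Euler maps in case (a), and by the Euler maps and their inverses in case (b). It contains $E_0=\mathrm{id}$. For $2\le j\le q+1$, put

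$$K_j=\bigoplus_{d=j}^q\varepsilon^dB_d,\qquad H_j=\exp K_j.$$

We have $K_2=[\mathfrak g,\mathfrak g]$ and $[\mathfrak g,K_j]\subset K_{j+1}$ for $j\le q$. Thus the $H_j$ are normal subgroups, and the logarithm identifies $\mathcal G/H_2$ with the additive group $\bar N=\bigoplus_{d=1}^q\bar N_d$. Let $\Sigma$ be the image of $S$ in $\bar N$. We show that $\Sigma=\bar N$.

The $d$-th coefficient of $\log(\mathrm{id}+\varepsilon X)$ is a universal linear combination of the elementary differentials of $X$ of order $d$ (Hairer et al., 2006, Section IX.9). All of them except $(DX)^{d-1}X$ contain a derivative of order at least two. Testing on linear fields shows that $(DX)^{d-1}X$ has the coefficient $(-1)^{d-1}/d$. By Step 1, the image of $E_W$ is therefore

$$\chi(W)=(\chi_d(W))_{d=1}^q,\qquad \chi_d=\frac{(-1)^{d-1}}d\,\tau_d.$$

Suppose that a nonzero linear functional $\ell=(\ell_d)$ is nonnegative on $\Sigma$, and let $\ell_d$ be its last nonzero component. Replacing $W$ by $tW$ and letting $t\to\infty$ gives $\ell_d\circ\chi_d\ge0$. In case (a), Step 3 then forces $\ell_d\circ\chi_d=0$. In case (b) the same follows because $-\chi(W)\in\Sigma$. This contradicts Step 2.

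Hence the convex cone generated by $\Sigma$ is $\bar N$. Finitely many elements of $\Sigma$ already generate this cone. Rounding their coefficients down to integers shows that every point of $\bar N$ is within a fixed distance $R$ of $\Sigma$.

Next, the ranges of the derivatives $D\chi(W)$ span $\bar N$. Indeed, a functional annihilating all of them vanishes on the image of $\chi$, so it is zero by homogeneity and Step 2. Thus some map $(W_1,\dots,W_L)\mapsto\sum_i\chi(W_i)$ is a submersion at some point, and $\Sigma$ contains an open ball, with center $y$ and radius $\rho$.

Choose an integer $p>R/\rho$. By addition, $\Sigma$ contains the ball with center $py$ and radius $p\rho$. Given $z\in\bar N$, choose $w\in\Sigma$ within distance $R$ of $z-py$. Then $z-w$ lies in this ball, and so $z\in\Sigma$. This proves $SH_2=\mathcal G$.

**Step 5. If $SH_j=\mathcal G$ and $2\le j\le q$, then $SH_{j+1}=\mathcal G$.**

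Work modulo $H_{j+1}$, where $H_j/H_{j+1}\cong B_j$ is central. Let

$$\Gamma=\{T\in B_j:\ \exp(\varepsilon^jT)\in SH_{j+1}\}.$$

This set is closed under addition. For $t>0$, the substitution $\varepsilon\mapsto t\varepsilon$ preserves $S$ and $H_{j+1}$, so $\Gamma$ is a convex cone.

Let $P\in N_i$ and $Q\in N_{j-i}$. By hypothesis there are $U_\pm,V_\pm\in S$ that agree with $\exp(\pm\varepsilon^iP)$ and $\exp(\pm\varepsilon^{j-i}Q)$ up to four central factors $\exp(\varepsilon^jT_l)$, with $T_l\in B_j$. For every positive integer $p$, the BCH formula gives

$$V_-^p\circ U_-^p\circ V_+^p\circ U_+^p=\exp\Big(\varepsilon^j\Big(p^2[P,Q]+p\sum_{l=1}^4T_l\Big)\Big)\pmod{H_{j+1}},$$

since all longer brackets lie in $K_{j+1}$. Dividing by $p^2$ and letting $p\to\infty$ shows that $[P,Q]$ lies in the closure of $\Gamma$.

Every element of $B_j$ is a sum of such brackets, so $\Gamma$ is dense in $B_j$. A dense convex subset of a finite-dimensional space is the whole space. Hence $H_j\subset SH_{j+1}$, and $\mathcal G=SH_j\subset SH_{j+1}$.

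Since $H_{q+1}$ is trivial, Steps 4 and 5 give $S=\mathcal G$. ∎

## Appendix B. PROOF OF THEOREM 2

**(a)** The coordinatewise version of (6) has the expansion $\mathrm{id}+\varepsilon^2Y+\varepsilon^3\Phi_3$ modulo $\varepsilon^4$, with $Y$ from (10). Run it once multiplied by $1/\sqrt2$ and once multiplied by $-1/\sqrt2$. The quadratic terms add up to $\varepsilon^2Y$, and the cubic terms cancel. Apply Lemma 2.

**(b)** Let $n=1$ at first. For each $d\le4$, consider the distinct formal monomials in $F,G,F',G',\dots$ with $d$ factors and $d-1$ derivatives. Call $r$ *free* if, for each such $d$, they are linearly independent as functions of the jet $(J,J',J'',J''')\in\mathbb R^4$. The integration constant in (4) only rotates $(F,G)$, so it does not affect this property. Let $\mathcal R$ be the set of free $r$.

**Step 1. Free amplitudes obey the barrier.**

Suppose that a scalar sequence has $\Phi_1=\Phi_3=\Phi_4=0$ and $\Phi_2=FG'-GF'-FF'-GG'$ at all jets. By freeness these are formal polynomial identities. They therefore remain valid for $F(x)=ax$ and $G(x)=bx$, which gives

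$$\pi(\varepsilon):=\prod_{k=0}^{m-1}\big(1+\varepsilon(au_k+bv_k)\big)=1-(a^2+b^2)\varepsilon^2+O(\varepsilon^5).$$

Let $(a,b)\ne0$, and suppose that $\deg\pi\ge3$. By Rolle's theorem, $\pi''$ is a nonconstant polynomial with only real roots $\zeta_i$, and these are nonzero because $\pi''(0)\neq0$. Then $(\pi'''/\pi'')'(0)=-\sum_i\zeta_i^{-2}<0$, contradicting $\pi'''(0)=\pi''''(0)=0$.

So $\deg\pi=2$ for every $(a,b)\ne0$. A generic choice of $(a,b)$ shows that exactly two of the vectors $(u_k,v_k)$ are nonzero. Choosing $(a,b)$ orthogonal to one of them gives $\deg\pi\le1$, a contradiction.

Hence one of the four order conditions fails at some jet. This is also true for $n>1$: if $J$ depends only on the first coordinate, that coordinate follows a scalar algorithm.

For a fixed value $J(x_0)$, the defect in the failing condition is a nonzero polynomial in the first three derivatives of $J$. It is therefore nonzero at some jet with positive definite Hessian. Adding a large multiple of $|x-x_0|^4$ to the cubic polynomial with this jet gives a strongly convex $J$ with the same jet. Its remainder has a nonzero coefficient of order at most $\varepsilon^4$, which proves the lower bound.

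**Step 2. The amplitude $r=e^A$ is free.**

Replacing $J$ by $A\circ J$, we may assume $r=e^z$ and $\phi=z/2+e^{-z}$, with $z$ in an open interval. Put $t=e^{-J}$, $U_\pm=F\pm iG$ and $p_\pm=U_\pm'/U_\pm$. Then

$$p_\pm=\nu_\pm(t)J',\qquad \nu_\pm(t)=\tfrac12\pm i\big(\tfrac12-t\big).$$

Since $\nu_+/\nu_-$ is nonconstant, a homogeneous polynomial that vanishes at $(\nu_+(t),\nu_-(t))$ on an interval is zero.

Write a linear relation of degree $d\le4$ in the variables $U_\pm,U_\pm',\dots$, and split it according to the degree $k$ in the variables with index $+$:

$$\sum_{k=0}^dU_+^kU_-^{d-k}P_k=0.$$

Here $P_k$ is a polynomial of weight $d-1$ in $p_\pm,p_\pm',p_\pm''$, which have weights $1,2,3$.

For fixed $J',J'',J'''$, the $k$-th term is the product of a polynomial in $t$, a complex power of $t$, and $e^{i(2k-d)t}$. Continue analytically to the negative imaginary axis. There the exponentials have distinct growth rates, so each $P_k$ vanishes at all jets.

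For $d\le2$ this gives $P_k=0$ at once. For $d=3$, the coefficient of $J''$ eliminates the terms $p_\pm'$, and the remaining quadratic form in $p_\pm$ must be zero.

For $d=4$, the coefficient of $J'''$ eliminates the terms $p_\pm''$. The coefficient of $J'J''$ then shows that the terms containing $p_\pm'$ form a multiple of $p_+'p_--p_-'p_+$. Direct calculation gives

$$p_+'p_--p_-'p_+=itJ'^3=\tfrac12(p_++p_-)^2\big((i-1)p_++(i+1)p_-\big).$$

The rest of $P_k$ is a cubic form in $p_\pm$. Hence, for a constant $\gamma_k$,

$$P_k=\gamma_k\Big\{p_+'p_--p_-'p_+-\tfrac12(p_++p_-)^2\big((i-1)p_++(i+1)p_-\big)\Big\}.$$

In the independent variables $U_\pm,U_\pm',U_\pm''$, the braces contain both $(U_+'/U_+)^3$ and $(U_-'/U_-)^3$ with nonzero coefficients. But $U_+^kU_-^{4-k}P_k$ is a polynomial in these variables. If $\gamma_k\ne0$, this requires $k\ge3$ and $4-k\ge3$, which is impossible. Thus every relation is trivial.

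**Step 3. The set $\mathcal R$ is open and dense.**

Take the integral in (4) from $0$ to $z$. Finitely many functions are linearly independent exactly when some square matrix of their values has nonzero determinant. At fixed jets these determinants depend continuously on $r$, so $\mathcal R$ is open.

Given any $r$, consider $r_s=r^{1-s}e^{sA}$. For each $d\le4$, Step 2 provides a determinant that is nonzero at $s=1$. The product of these determinants is real analytic in $s\in\mathbb R$, so its zeros are isolated. Hence $r_s\in\mathcal R$ for arbitrarily small $s>0$, and $r_s\to r$ as $s\to0$. ∎
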